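# The Exponential Factor in the Edgewise Half-Trek Criterion: A Golden-Ratio Algorithm and a Matching Query Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The edgewise half-trek criterion identifies direct effects in a linear structural causal model by solving for one subset of the parents of a node at a time. Briefs and Bläser [2026] compute it in randomized time $O(2^d n^4)$ on graphs with $n$ nodes and maximum indegree $d$. As in the R package SEMID, the search can be restricted to subsets of size or co-size at most $\ell$. We study how far the factor $2^d$ can be lowered.

We give a deterministic algorithm with running time $O(\varphi^d n^4\log n)$ for every $\ell$, where $\varphi=1.618\ldots$ is the golden ratio. Without the restriction, it runs in time $O(n^4\log n)$. For the worst choice of $\ell$, the base $\varphi$ is optimal among all algorithms that query the row spaces of half-trek matrices. We also prove that criteria which test the ranks of fixed matrices need $(\varphi-\varepsilon)^d$ rows for this $\ell$, and $(\sqrt2-\varepsilon)^d$ rows without the restriction, on graphs with at most $2^{\varepsilon d}$ nodes. These bounds are unconditional. For general algorithms, the restricted criterion is NP-complete, and a base below $\varphi$ would give an exponential speedup for the satisfiability of formulas of size $N^{2-\eta}$ in $N$ variables.

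## 1 Introduction

A linear structural causal model (SCM) writes each observed variable as a linear function of its direct causes plus an error term. It is described by a mixed graph. A directed edge $i\to j$ carries a coefficient $\lambda_{i,j}$, and a bidirected edge $i\leftrightarrow j$ permits a covariance $\omega_{i,j}$ between two error terms. Only the covariance matrix $\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$ is observed.

### 1.1 Generic identification

A coefficient is *generically identifiable* if $\Sigma$ determines it for almost all parameter values. The half-trek criterion (HTC) of Foygel et al. [2012] certifies this for all edges into a node $v$ at once, by finding one instrument for each parent. Its edgewise version [Chen, 2016, Weihs et al., 2018] solves for a subset $W$ of the parents. It identifies more edges, but one has to find the right $W$.

### 1.2 Algorithms for the edgewise criterion

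SEMID [Barber et al., 2026] enumerates the subsets $W$. To save time, a control parameter $\ell$ confines it to subsets of size or co-size at most $\ell$. Briefs and Bläser [2026] express the criterion through matrices whose entries stay fixed while edges are being identified. This gives running time $O(n^4)$ for the HTC. For the edgewise criterion they keep one matrix per subset and obtain $O(2^dn^4)$ (their Algorithm 2 and Lemma 5).

The closest other work is that of Kumor et al. [2019]. They compute the unrestricted criterion on acyclic graphs in polynomial time by repeatedly finding a largest usable subset, which they call a match-block. A direct count gives $O(n^4)$ maximum-flow computations. Their procedure does not respect a size restriction. They also give a stronger polynomial-time criterion, instrumental cutsets. NP-hardness is known for criteria that involve conditioning sets or general determinants [van der Zander and Liśkiewicz, 2016, Kumor et al., 2019]. We are not aware of lower bounds for the edgewise criterion.

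### 1.3 Models for lower bounds

Optimal bases of exponential running times have usually been derived from the Strong Exponential Time Hypothesis. That hypothesis has recently been reported to be false [OpenAI, 2026]; see also MIT Hardness Group et al. [2026]. We therefore prove unconditional bounds in two models, which correspond to two ways of improving the method of Briefs and Bläser.

- A *subset-query algorithm* keeps their matrices, but chooses adaptively which of them to inspect.
- A *static rank criterion* keeps their rank tests, but may use arbitrary other fixed matrices.

Both models are defined in Section 5.

### 1.4 Our results

We first give a deterministic algorithm, valid also for cyclic graphs, that replaces $2^d$ by $1+\binom{d-\ell-1}{\ell}$ at the cost of a logarithmic factor in the bound $O(n^4)$ (Theorem 1). The binomial coefficient is at most the $d$th Fibonacci number, and it vanishes for $\ell\ge d/2$. Thus the full edgewise criterion can be computed in time $O(n^4\log n)$, nearly the bound of Briefs and Bläser for the plain HTC.

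We then show that the base $\varphi$ cannot be lowered by any subset-query algorithm, even on acyclic graphs with $O(d)$ nodes (Theorem 2). The worst control parameter is $\ell\approx0.276\,d$.

Static rank criteria cannot beat $\varphi$ either. They remain exponential, with base at least $\sqrt2$, even for the unrestricted criterion (Theorem 3). So no other choice of fixed matrices would have given a polynomial bound.

Finally, the restricted criterion is NP-complete and W[1]-hard in $\ell$. Any algorithm with a base below $\varphi$ would speed up formula satisfiability exponentially (Theorem 4).

These lower bounds concern computing a given criterion exactly, not generic identifiability itself. In particular, the control parameter makes the criterion both weaker and harder to compute. We have not implemented our algorithm.

### 1.5 Organization of the paper

Section 2 fixes notation. Section 3 restates the criterion as a matching problem, and Section 4 solves that problem incrementally. Section 5 contains the lower bounds. Two proofs are deferred to Appendices A and B.

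## 2 Preliminaries

Let $M=(V,D,B)$ be a mixed graph without self-loops, with directed edges $D$ and bidirected edges $B$. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{sib}(v)$ for its bidirected neighbors. Put $n=|V|$, $m=n+|D|+|B|$, $d_v=|\mathrm{pa}(v)|$ and $d=\max_v d_v$.

A *trek* from $y$ to $w$ consists of a directed walk ending in $y$, its left part, and a directed walk ending in $w$, its right part. The two walks start at the same node or at the two ends of a bidirected edge. Either walk may be a single node. If the left one is, the trek is a *half-trek*. A system of treks has *no sided intersection* if its left parts are pairwise disjoint and so are its right parts.

Let $K\subseteq D$ be the set of edges known to be identifiable. Let $P_v=\{s: s\to v\in K\}$ and $U_v=\mathrm{pa}(v)\setminus P_v$. A trek from $y$ is *open* unless it begins with an edge $y\leftarrow h$ that belongs to $K$. In particular, half-treks are open.

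A node $y$ is an *instrument* for $v$ if every open trek from $y$ to $v$ ends with a directed edge into $v$. This excludes $y\in\{v\}\cup\mathrm{sib}(v)$. Let

$$R(y,v)=\{s\in U_v:\text{ there is an open trek from } y \text{ to } s\}.$$

An instrument $y$ is *eligible* for $(v,W)$ if $R(y,v)\subseteq W$. A set $W\subseteq\mathrm{pa}(v)$ is *valid* if there is a half-trek system with no sided intersection from $|W|$ eligible instruments to $W$. This is the edgewise criterion of Weihs et al. [2018, Theorem 4.1]: if $W$ is valid, then all edges from $W$ to $v$ are generically identifiable. Eligibility and validity are preserved when $K$ grows.

For integers $a,b\ge0$, call $W$ *admissible* if $|W|\le a$ or $|W|\ge d_v-b$. Start with $K=\emptyset$ and add the edges of admissible valid sets for as long as possible. By monotonicity, the result $K_{a,b}$ does not depend on the order. The HTC is $K_{0,0}$, and control parameter $\ell$ gives $K_{\ell,\ell}$. For $a+b\ge d-1$ we obtain the unrestricted criterion.

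Let $A=(I-\Lambda)^T\Sigma$, viewed as a matrix of rational functions. Its entry $A_{y,w}$ is the sum of the monomials of all half-treks from $y$ to $w$.

**Fact 1** (Briefs and Bläser, 2026, Lemma 1). *For $|Y|=|W|$, the matrix $A_{Y,W}$ is invertible if and only if there is a half-trek system from $Y$ to $W$ with no sided intersection.*

We set $\binom xa=0$ for $x<a$.

## 3 An equivalent matching criterion

We first show that known parents do not affect validity.

**Lemma 1.** *If $W$ is valid, then so is $W\setminus P_v$. If $P_v$ and $W\subseteq U_v$ are valid, then so is $P_v\cup W$.*

*Proof.* Eligibility for $W$ depends only on $W\setminus P_v$. So the first claim follows by dropping half-treks.

The instruments used for $P_v$ have $R(y,v)=\emptyset$. Hence no node on the right parts of their half-treks has a directed walk to $U_v$. In the system for $W$, every node on a right part has such a walk, and every instrument has $R(y,v)\neq\emptyset$. The union of the two systems therefore has no sided intersection. □

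A *guarded system* consists of a set $X$ of variables and a set of equations. Each equation $q$ has a support $N(q)$ and a guard $G(q)$, where $N(q)\subseteq G(q)\subseteq X$. A set $C\subseteq X$ is *closed* if there is an injection $\mu$ from $C$ to the equations such that

$$x\in N(\mu(x))\quad\text{and}\quad G(\mu(x))\subseteq C\qquad\text{for all }x\in C.$$

If $C_1$ and $C_2$ are closed, so is their union: use $\mu_1$ on $C_1$ and $\mu_2$ on $C_2\setminus C_1$. This map is injective because the latter equations have guards that leave $C_1$. Hence there is a largest closed set $C^*$. It can only grow when equations are inserted or guards shrink.

The *system of a node $v$* has variables $x_u$ for $u\in V$ and $z_w$ for $w\in\mathrm{pa}(v)$. It has three kinds of equations.

- For each $u\in V$, there is an equation $e_u$. Its support consists of $x_u$, all $x_c$ with $u\to c$, and $z_u$ if $u\in\mathrm{pa}(v)$. Its guard equals its support.
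- For each $w\in P_v$, there is an equation $k_w$ with support and guard $\{z_w\}$.
- For each instrument $y$, there is an equation $f_y$ with support $\{x_u:u\in\{y\}\cup\mathrm{sib}(y)\}$ and guard $N(f_y)\cup\{z_s:s\in R(y,v)\}$.

The next lemma uses the correspondence between disjoint paths and matchings of Ingleton and Piff [1973].

**Lemma 2.** *A set $W\subseteq U_v$ is valid if and only if $W=\{w\in U_v:z_w\in C\}$ for some closed set $C$. This remains true if, on both sides, only a given subset of the instruments may be used.*

*Proof.* $\Rightarrow$: Let $C$ contain $z_w$ for all $w\in W\cup P_v$. Let it contain $x_u$ whenever every node of $U_v$ reachable from $u$ by a directed walk, possibly trivial, lies in $W$. Then $G(e_u)\subseteq C$ for all $x_u\in C$, and $G(f_y)\subseteq C$ for all eligible $y$.

Shorten the right parts of the half-trek system to paths. For a half-trek from $y$ with right part $u_0\to\dots\to u_j=w$, all $x_{u_i}$ lie in $C$. Put

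$$\mu(x_{u_0})=f_y,\qquad \mu(x_{u_i})=e_{u_{i-1}}\ \ (1\le i\le j),\qquad \mu(z_w)=e_w.$$

Map each remaining $x_u\in C$ to $e_u$, and each $z_w$ with $w\in P_v$ to $k_w$. Since there is no sided intersection, $\mu$ is injective.

$\Leftarrow$: Define a partial map on $C$ that sends $\xi$ to $x_u$ if $\mu(\xi)=e_u$. It is injective, and no $z_w$ lies in its image. So the orbits of the $z_w$ with $w\in W$ are disjoint and contain no repetition.

We have $\mu(z_w)=e_w$. Thus such an orbit reads $z_w,x_{u_j},\dots,x_{u_0}$, where $u_0\to\dots\to u_j=w$ and $\mu(x_{u_0})=f_y$ for some $y$. This gives a half-trek from $y$ to $w$. Different orbits have different $y$. Finally, $G(f_y)\subseteq C$ implies $R(y,v)\subseteq W$. □

In particular, $C^*$ yields the largest valid subset $W_v$ of $U_v$.

For $S\subseteq\mathrm{pa}(v)$, the *system of $(v,S)$* keeps only those $f_y$ with $R(y,v)\subseteq S$. Each element of a valid set $W\subseteq U_v$ lies in $R(y,v)$ for its own instrument $y$. Hence this system yields the largest valid subset $W_{v,S}$ of $S\setminus P_v$.

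## 4 A faster algorithm for the edgewise criterion

One can find $C^*$ by repeatedly discarding variables that cannot be matched, as in Kumor et al. [2019]. But every newly identified edge would restart this process. We instead keep a fixed chain of discarding steps, called levels, none of which ever undoes its work. Most levels are cheap and are only required to discard small sets.

### 4.1 A single level

A level has a cap $\tau\ge1$ and receives equations over time. It maintains labels $h(x)\in\{0,\dots,\tau\}$, initially zero. A variable with label $\tau$ is *pinned*. Each equation may *own* one variable of its support.

A received equation $q$ is *settled* if all of $N(q)$ is pinned, or if $q$ owns a variable whose label exceeds the minimum label in $N(q)$. While some $q$ is unsettled, the level repairs it:

1. Choose $x\in N(q)$ of minimum label. If $q$ owns a variable, that variable has minimum label, and we choose it.
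2. Make $q$ the only owner of $x$, and increase $h(x)$ by one.
3. If $x$ is now pinned, remove its owner.

This is a capped push-relabel rule [Goldberg and Tarjan, 1988], similar to the online matching rule of Bosek et al. [2014]. It preserves two invariants. A variable has an owner exactly if $0<h(x)<\tau$. If $q$ owns $x$, then all labels in $N(q)$ are at least $h(x)-1$.

Call $Z\subseteq X$ *loose* for a set of equations if, for every $j\ge1$, any $j$ of these equations whose supports meet $Z$ together contain more than $j$ variables of $Z$.

**Lemma 3.** *A level takes total time $O(\tau(|X|+\sum_q|N(q)|))$. Whenever all received equations are settled, the following hold.*

1. *Every set that is closed for the received equations is pinned.*
2. *If $Z$ is loose for the received equations and $|Z|\le\tau$, then no variable of $Z$ is pinned.*

*Proof.* For 1, let $C$ be closed, and suppose that its unpinned part $C'$ is nonempty. Each of the $|C'|$ equations in $\mu(C')$ has an unpinned variable in its support. So it owns a variable, and that variable lies in $C'$. Thus these equations own all of $C'$. The owner of a variable of minimum label in $C'$ is then unsettled, a contradiction.

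For 2, consider the first repair that pins a variable of $Z$, just before step 3. Let $Z_j=\{x\in Z:h(x)\ge j\}$. For $1\le j\le\tau$, the set $Z_j$ is nonempty and has $|Z_j|$ distinct owners. Their supports contain more than $|Z_j|$ variables of $Z$, all of which lie in $Z_{j-1}$. Hence $|Z_{j-1}|>|Z_j|$ for each such $j$. This gives $|Z|>\tau$, a contradiction.

For the running time, each equation stores its minimum label and a pointer to the first variable that attains it. Labels only grow, so the pointer passes over the support at most $\tau+1$ times. Each variable is raised at most $\tau$ times, and each time we revisit only the equations containing it. □

### 4.2 A chain of levels

Define sequences $\mathbf t_0=(1)$ and $\mathbf t_k=(\mathbf t_{k-1},2^k,\mathbf t_{k-1})$. For example, $\mathbf t_2=(1,2,1,4,1,2,1)$. The sequence $\mathbf t_k$ has length $2^{k+1}-1$ and sum $(k+1)2^k$. We borrow it from the universal trees used for parity games [Jurdziński and Lazić, 2017].

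**Lemma 4.** *If positive integers $s_1,\dots,s_r$ have sum at most $2^k$, then $\mathbf t_k$ has a subsequence whose $j$th term is at least $s_j$ for all $j$.*

*Proof.* We use induction on $k$, the case $k=0$ being clear. If the sum is at most $2^{k-1}$, use the first copy of $\mathbf t_{k-1}$. Otherwise, assign the middle term to the first $s_j$ whose prefix sum exceeds $2^{k-1}$. The numbers before it and the numbers after it each sum to at most $2^{k-1}$. □

**Proposition 1.** *Under insertions of equations and deletions from guards that preserve $N(q)\subseteq G(q)$, the set $C^*$ can be maintained deterministically in total time*

$$O\Big(|X|\log|X|\,\big(|X|+\sum_q|N(q)|\big)+|X|\sum_q|G(q)|\Big),$$

*where guards are measured at insertion.*

*Proof.* Let $k=\lceil\log_2|X|\rceil$, and create one level for each term $\tau_1,\tau_2,\ldots$ of $\mathbf t_k$. Let $C_0=X$, and let $C_i$ be the pinned set of level $i$. Level $i$ receives $q$ as soon as $G(q)\subseteq C_{i-1}$. This inclusion stays true, since pinned sets grow and guards shrink. Only variables of received equations are raised, so $C_i\subseteq C_{i-1}$.

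After each update, we settle the levels in order. Counters for $|G(q)\setminus C_{i-1}|$ cost $O(|X|\sum_q|G(q)|)$ in total. Lemma 3 gives the rest of the time bound.

We claim that the last pinned set is $C^*$. By Lemma 3(1) and induction, $C^*\subseteq C_i$ for every $i$.

For the converse, let $X_0=X$, and let $E_j$ be the set of equations with guard in $X_j$. Suppose that $X_{j-1}$ is not closed. By Hall's theorem, there is a set $Z_j\subseteq X_{j-1}$ that meets the supports of fewer than $|Z_j|$ equations of $E_{j-1}$. Choose $Z_j$ minimal under inclusion, and put $X_j=X_{j-1}\setminus Z_j$. This process ends with a closed set $X_r\subseteq C^*$.

Each $Z_j$ is loose for $E_{j-1}$. To see this, let $F\subseteq E_{j-1}$ consist of the equations whose supports meet $Z_j$, and let $\emptyset\ne F'\subseteq F$. Write $N(F')$ for the union of the supports in $F'$. The proper subset $Z_j\setminus N(F')$ meets only equations of $F\setminus F'$. By minimality,

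$$|Z_j\setminus N(F')|\le|F|-|F'|<|Z_j|-|F'|,$$

so $|Z_j\cap N(F')|>|F'|$.

The sets $Z_j$ are disjoint. By Lemma 4, there are levels $i_1<\dots<i_r$ with $\tau_{i_j}\ge|Z_j|$. Put $i_0=0$. We show $C_{i_j}\subseteq X_j$ by induction. We have $C_{i_j-1}\subseteq C_{i_{j-1}}\subseteq X_{j-1}$, so level $i_j$ has received only equations of $E_{j-1}$. By Lemma 3(2), it pins no variable of $Z_j$, which completes the induction. The last pinned set is therefore contained in $X_r\subseteq C^*$. □

### 4.3 Correctness and running time

The saving in the base comes from the following observation. If the largest valid set has co-size at most $b$, it is admissible and no search is needed. Otherwise, every valid set lies among at most $d_v-b-1$ parents.

**Algorithm 1** (Edgewise criterion with parameters $a,b$)

1. Set $K=\emptyset$. For each node $v$, start the data structure of Proposition 1 on the system of $v$.
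2. For each node $v$, let $J_v=P_v\cup W_v$.
   - If $J_v$ is admissible, the only candidate of $v$ is $W_v$.
   - Otherwise, the candidates of $v$ are the sets $W_{v,S}$ for $S\subseteq J_v$ with $|S|=a$. Start a structure for $(v,S)$ when it is first needed.
3. If all candidates are empty, return $K$. Otherwise, add the edges of one nonempty candidate to $K$, update all structures, and go to step 2.

**Theorem 1.** *For every mixed graph, Algorithm 1 computes $K_{a,b}$ deterministically in time*

$$O\Big(\Big(1+\tbinom{d-b-1}{a}\Big)\,n^2m\log n\Big).$$

*This is $O(\varphi^dn^2m\log n)$ for $a=b$. For the unrestricted criterion it is $O(n^2m\log n)\subseteq O(n^4\log n)$.*

*Proof.* By Lemma 1 and induction, each $P_v$ stays valid, and so does $J_v$. A candidate either has size at most $a$ or is the unknown part of the admissible set $J_v$. Thus $K\subseteq K_{a,b}$ throughout.

At termination, let $W\subseteq\mathrm{pa}(v)$ be admissible and valid. By Lemma 1, $W\subseteq J_v$. If $J_v$ is admissible, then $W\setminus P_v\subseteq W_v=\emptyset$. Otherwise $a<|J_v|<d_v-b$, which forces $|W|\le a$. Then $W$ lies in one of the sets $S$, and $W\setminus P_v\subseteq W_{v,S}=\emptyset$. Hence $K=K_{a,b}$.

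The set $J_v=\{w:z_w\in C^*\}$ only grows. So all sets $S$ ever used for $v$ lie in the last inadmissible value of $J_v$. There are at most $\binom{d-b-1}{a}$ of them.

Each system has $|X|\le2n$, total support size $O(m)$ and total guard size $O(m+nd_v)$. It costs $O(nm\log n+n^2d_v)$, and the sum of this over $v$ is $O(n^2m\log n)$. Step 2 runs at most $|D|+1$ times and spends $O(n)$ per structure, which is within the bound.

It remains to generate the updates. Let $\mathrm{Tr}(u)$ and $\mathrm{Ht}(u)$ be the sets of nodes reachable from $u$ by a trek and by a half-trek, including $u$. Graph searches compute all these sets in time $O(nm)$. Then:

- $y$ is an instrument for $v$ exactly if $y\notin\{v\}\cup\mathrm{sib}(v)$ and $U_y\cap\mathrm{Ht}(v)=\emptyset$;
- an open trek from $y$ to $s$ exists exactly if $s\in\mathrm{Ht}(y)$ or $s\in\mathrm{Tr}(h)$ for some $h\in U_y$.

We count the relevant $h\in U_y$ for each pair, at cost $O(n)$ per edge. When the last open trek from $y$ to $s$ disappears, we remove $s$ from $R(y,v)$ for the children $v$ of $s$. When $s\to v$ enters $K$, we remove $s$ from all $R(y,v)$. This takes time $O(n|D|)$ overall. Counters for $|R(y,v)\setminus S|$ cost another $O(nd_v)$ per structure.

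Finally, $\sum_\ell\binom{d-\ell-1}{\ell}$ is the $d$th Fibonacci number, which is at most $\varphi^d$. □

## 5 Lower bounds

Fix algebraic numbers $\alpha>0$ and $\beta\ge0$ with $\alpha+\beta<1$. The *$(\alpha,\beta)$-criterion* uses $a=\lfloor\alpha d\rfloor$ and $b=\lfloor\beta d\rfloor$. With $H$ the binary entropy, put

$$\rho=\frac{\alpha}{1-\beta},\qquad\gamma=2^{(1-\beta)H(\rho)}.$$

The inequality $\binom xa\le\rho^{-a}(1-\rho)^{-(x-a)}$ gives $\binom{d-b-1}{a}=O(\gamma^d)$. Two cases are of particular interest.

- For $\alpha=\beta=1/(\varphi^2+1)\approx0.276$, we have $\rho=\varphi^{-2}$ and $1-\rho=\varphi^{-1}$. Hence $H(\rho)=(1+\varphi^{-2})\log_2\varphi$ and $\gamma=\varphi$.
- For $\alpha=1/2$ and $\beta=0$, we have $\gamma=2$.

### 5.1 The hard graphs

Let $\mathcal F_1,\dots,\mathcal F_r$ be families of subsets of a set $\Xi$. A set $Z\subseteq\Xi$ *satisfies* a family if it contains one of its members.

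We build an acyclic graph around a node $v$. The parents of $v$ are the nodes of $T=\{t_0,\dots,t_r\}$, the elements of $\Xi$, and $p$ padding nodes. Every parent is also a sibling of $v$. We add the edges $t_0\to t_j$ for $j\ge1$. The remaining nodes have only bidirected edges:

| node | siblings | $R(\cdot,v)$ for $K=\emptyset$ |
|---|---|---|
| $y_0$ | $t_0$ | $T$ |
| $y_\xi$ for $\xi\in\Xi$ | $t_0$ and $\xi$ | $T\cup\{\xi\}$ |
| $y_{j,S}$ for $S\in\mathcal F_j$ | $t_0$, $t_j$ and all of $S$ | $T\cup S$ |

**Lemma 5.** *While no edge into $v$ is known, the nonempty valid subsets of $\mathrm{pa}(v)$ are exactly the sets $T\cup Z$ where $Z\subseteq\Xi$ satisfies all families.*

*Proof.* The instruments are the nodes in the table. So a nonempty valid set $W$ contains $T$, and it contains no padding node. The node $t_0$ lies on the half-trek ending in $t_0$. For $j\ge1$, the half-trek ending in $t_j$ must therefore be an edge $y_{j,S}\leftrightarrow t_j$. Eligibility gives $S\subseteq W$.

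Conversely, use $y_0\leftrightarrow t_0$, the edges $y_\xi\leftrightarrow\xi$ for $\xi\in Z$, and one edge $y_{j,S}\leftrightarrow t_j$ with $S\subseteq Z$ for each $j$. □

Now let $\Xi$ consist of $g$ blocks of size $L\ge2$. Put $s=\lfloor\rho L\rfloor$ and $Q=\binom Ls$.

**Lemma 6.** *Let $\mathcal F_1,\dots,\mathcal F_{r_0}$ be families on $\Xi$, and let*

$$d\ \ge\ d_0=\Big\lceil\frac1{1-\beta}\Big(gL+\frac{g+r_0+2}{\rho(1-\rho)}\Big)\Big\rceil.$$

*There is a graph of the above form, with maximum indegree $d$ and $O(d+\sum_j|\mathcal F_j|)$ nodes, for which the following are equivalent:*

1. *The edge $t_0\to v$ lies in $K_{a,b}$.*
2. *For $K=\emptyset$, some admissible valid subset of $\mathrm{pa}(v)$ contains $t_0$.*
3. *Some set of size at most $gs$ satisfies all families.*

*Moreover, $\gamma^{d_0}\le Q^g\,2^{O(g\log L+r_0)}$.*

*Proof.* The choice of $d_0$ gives $a\ge gs+r_0+1$ and $d-a-b-1\ge g(L-s)$. Add copies of the family $\{\emptyset\}$ until there are $r=a-gs-1$ families. Take $p=d-a-g(L-s)\ge b+1$. Then $v$ has $d$ parents.

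Because of the padding, no valid set has co-size at most $b$. So $T\cup Z$ is admissible exactly if $|Z|\le gs$. The equivalence follows from Lemma 5, applied to the first step that identifies an edge into $v$.

The last claim follows from $\log_2Q\ge H(\rho)L-O(\log L)$ and $(1-\beta)d_0=gL+O(g+r_0)$. □

Lemma 6 can encode a constraint system with $g$ variables and at most $Q$ values, in which every variable occurs in a constraint. As in Cygan et al. [2016], give each value of variable $i$ its own $s$-subset of block $i$, called its *code*. An allowed tuple becomes the union of its codes, and a constraint becomes a family. A set that satisfies all families contains a code in each block. If it has size at most $gs$, it contains exactly one. Thus condition 3 holds if and only if the system has a solution.

### 5.2 Subset-query algorithms

A *subset query* is a triple $(K,u,W)$ with $K\subseteq D$ and $W\subseteq\mathrm{pa}(u)$. Its answer is the row space of $A_{I,W}$, given by its reduced echelon basis, where $I$ is the set of instruments eligible for $(u,W)$ under $K$.

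A *subset-query algorithm* knows $V$ and $D$, and learns about $B$ through such queries. It may be adaptive and randomized, and its computation is free. Each subset test made by SEMID or by Briefs and Bläser can be answered with one query.

**Theorem 2.** *The $(\alpha,\beta)$-criterion can be computed with $O(\gamma^dn^4)$ subset queries. For every small $\varepsilon>0$ and all large $d$, every subset-query algorithm with error probability at most $1/3$ needs at least $(\gamma-\varepsilon)^d$ queries in the worst case, even on acyclic graphs with $O_\varepsilon(d)$ nodes.*

*Proof.* For the upper bound, we compute each candidate of Algorithm 1 with at most $d+1$ queries. Start with $W=U_v$ or $W=S\setminus P_v$. Repeatedly keep only those $w\in W$ whose unit vector lies in the answer to $(K,v,W)$. By Fact 1, every valid subset survives, since the rows of its instruments vanish on the rest of $W$. The final set has full column rank and is therefore valid.

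For the lower bound, we hide one member of a family, following an idea of Angluin [1988]. Let $L$ be a large constant and $r_0=g+1$. Take the largest $g$ with $d_0\le d$. Lemma 6 gives

$$Q^g\ge\gamma^d\,2^{-O(d\log L/L+L)}\ge3(\gamma-\varepsilon)^d.$$

For $i\le g$, let $\mathcal F_i$ consist of all $s$-subsets of block $i$. Let $\mathcal F_{g+1}$ consist of all $(s+1)$-subsets of single blocks and one further set $Z^*$. Call the resulting graph $M(Z^*)$. Its nodes and directed edges do not depend on $Z^*$.

By Lemma 6, the edge $t_0\to v$ is not identified in $M(\Xi)$. It is identified for each of the $Q^g$ sets $Z^*$ with exactly $s$ elements per block.

Consider a query $(K,v,W)$, and put $W'=W\cup P_v$ and $Z=W'\cap\Xi$. If $T\not\subseteq W'$, no instrument is eligible. Otherwise, the table shows that the answer is the projection onto the columns $W$ of the span of

- the vector $\mathbf e_{t_0}+\sum_{j\ge1}\lambda_{t_0,t_j}\mathbf e_{t_j}$,
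- the unit vectors $\mathbf e_\xi$ with $\xi\in Z$, and
- the unit vectors $\mathbf e_{t_j}$ for which $Z$ satisfies $\mathcal F_j$.

So the answers for $M(Z^*)$ and $M(\Xi)$ can differ only if $Z\supseteq Z^*$ and $Z$ has at most $s$ elements in each block. This means $Z=Z^*$. A query $(K,t_j,\{t_0\})$ always returns the full space, because of $y_0$. No other node has parents.

Suppose that the algorithm makes at most $q$ queries on $M(\Xi)$. For a uniformly random $Z^*$, it behaves differently on $M(Z^*)$ with probability at most $q/Q^g$. This probability must be at least $1/3$. □

### 5.3 Static rank criteria

Fix a graph and an edge $t\to v$. A *static rank criterion* is a list of matrices over one field, each with a threshold, in which every row is labeled by a pair $(y,W)$. The matrices may depend on the graph in any way. Given $K$, a row is *present* if $y$ is eligible for $(v,W)$.

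For every $K\subseteq D$, we require that $t$ lies in an admissible valid subset of $\mathrm{pa}(v)$ if and only if the present rows of some matrix reach its threshold rank.

Theorem 1 of Briefs and Bläser [2026] gives such a criterion with at most $2^dn$ rows, and with $n$ rows for the HTC.

**Theorem 3.** *For every small $\varepsilon>0$ and infinitely many $d$, there are an acyclic graph with maximum indegree $d$ and at most $2^{\varepsilon d}$ nodes, and an edge of it, for which every static rank criterion over any field has*

1. *at least $(\gamma-\varepsilon)^d$ rows, in the case of the $(\alpha,\beta)$-criterion;*
2. *at least $(\sqrt2-\varepsilon)^d$ rows, in the case of the unrestricted criterion.*

*The graphs differ in the two cases.*

Static rank criteria are a form of monotone span programs. We use the rank method of Razborov [1990] and Gál [2001]. The matrix in Step 4 below follows the lifting of pebbling formulas by Pitassi and Robere [2018] and de Rezende et al. [2020]. To keep the base of the exponent, we need a graph that forces pebbles onto almost all of its nodes.

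In the *pebble game* on a directed acyclic graph, a move places or removes a pebble on a node all of whose predecessors carry pebbles. The game starts with no pebbles.

**Lemma 7.** *For every $\eta>0$, there is a directed acyclic graph with topologically ordered nodes $1,\dots,g$ and predecessor sets $\Gamma(i)$ of size at most $\eta g-1$, in which node $g$ cannot be pebbled with at most $(1-\eta)g$ pebbles present at a time.*

The proof is in Appendix A.

*Proof of Theorem 3.* Fix a small $\eta$ and the graph of Lemma 7. Thus $g$ is constant, and we let the block size $L$ grow.

*Step 1: switches.* A *switch* is a pair $(i,\sigma)$ with $\sigma:\Gamma(i)\cup\{i\}\to[Q]$, or a pair $(0,\sigma)$ with $\sigma:\{g\}\to[Q]$. Each $x\in[Q]^g$ defines two settings.

- In $\mathrm{yes}(x)$, exactly the switches that agree with $x$ are on.
- In $\mathrm{no}(x)$, the switch $(0,x_g)$ is off. So is every $(i,\sigma)$ that agrees with $x$ on $\Gamma(i)$ but not at $i$. All others are on.

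For $x,x'\in[Q]^g$, let $\delta_j=1$ if $x_j\ne x'_j$, and $\delta_j=0$ otherwise. If $(i,\sigma)$ is on in $\mathrm{yes}(x)$ and off in $\mathrm{no}(x')$, then

$$\delta_g=0\quad(i=0),\qquad\qquad\delta_i=1\text{ and }\delta_j=0\text{ for all }j\in\Gamma(i)\quad(i\ge1).\tag{1}$$

*Step 2: the graphs.* We attach instruments to switches as follows. Add a node $o\leftrightarrow v$, with an edge $o\to y$ for each attached node $y$. Then $y$ is an instrument exactly if $o\to y\in K$, and in that case its open treks are its half-treks. A setting thus determines a set $K$. We construct graphs in which $t$ lies in an admissible valid set under every $\mathrm{yes}(x)$ and under no $\mathrm{no}(x)$.

For part 1, regard the switches with first entry $i$ as the allowed tuples of a constraint. Apply Lemma 6 with $r_0=g+1$, $d=d_0$ and $t=t_0$, and attach the instrument of each tuple to its switch. Under $\mathrm{yes}(x)$, the assignment $x$ is a solution. Under $\mathrm{no}(x)$, a solution must agree with $x$ by induction on $i$, and then it violates constraint $0$. Here $Q^g\ge\gamma^d/d^{O(1)}$.

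For part 2, let $L$ be even and use codes of size $L/2$, so that $Q=\binom L{L/2}$. For each $\xi\in\Xi\cup\{t\}$, the node $v$ has two parents $\xi$ and $\xi'$, which are also its siblings. Add an edge $\xi\to\xi'$ and a node $y_\xi\leftrightarrow\xi$. Then $d=2gL+2$ and $Q^g\ge2^{d/2}/d^{O(1)}$.

The *premise* of $(i,\sigma)$ is the union of the codes of $\sigma_j$ for $j\in\Gamma(i)$, and its *conclusion* is the code of $\sigma_i$. The premise of $(0,\sigma)$ is the code of $\sigma_g$, and its conclusion is $\{t\}$. For each switch and each $\xi$ in its conclusion, attach a new node whose siblings are $\xi'$ and the elements of the premise.

Under $\mathrm{yes}(x)$, the set consisting of $t$, the codes of $x$, and their primed copies is valid, with single bidirected edges as half-treks.

Conversely, let $W$ be valid and contain an unprimed node $\xi$. The instrument of $\xi$ also reaches $\xi'$, so $\xi'\in W$. The half-trek ending in $\xi'$ must avoid $\xi$. Hence $\xi$ lies in the conclusion of a switch that is on and whose premise lies in $W$. Under $\mathrm{no}(x)$, induction on $i$ now shows that $W$ meets block $i$ only inside the code of $x_i$, since codes have equal size. As $(0,x_g)$ is off, $t\notin W$.

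*Step 3: a decomposition.* Take a static rank criterion with $\kappa$ rows, and extend its field to an infinite one. For a matrix with threshold $k$, apply a generic linear map to dimension $k$, and choose a generic target vector there. A set of rows then reaches the threshold exactly if its image spans the target.

For $\mathrm{yes}(x)$, write one of the targets as a combination of present rows, with coefficients $c_x(r)$. Put $c_x(r)=0$ for all other rows $r$. For $\mathrm{no}(x')$, choose for each matrix a linear form that vanishes on its present rows and equals $1$ on its target. Let $c'_{x'}(r)$ be the value of this form on row $r$. Then

$$\sum_r c_x(r)\,c'_{x'}(r)=1\qquad\text{for all }x,x'.\tag{2}$$

A term can be nonzero only if $r$ is present in $\mathrm{yes}(x)$ and absent in $\mathrm{no}(x')$. In that case, the instrument in the label of $r$ is attached to a switch, and (1) holds for that switch.

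*Step 4: the rank bound.* Let $\theta=\lfloor(1-\eta)g\rfloor$. Let $\mathcal S$ be the set of pebble configurations reachable with at most $\theta$ pebbles present at a time. Define

$$f(\delta)=\sum_{S\in\mathcal S}(-1)^{|S|}\prod_{j\notin S}\delta_j.$$

No $S\in\mathcal S$ contains $g$, so substituting $\delta_g=0$ gives zero. The substitution (1) for $i\ge1$ leaves only the terms with $S\supseteq\Gamma(i)$. These cancel in pairs that differ in $i$, except for some terms with $|S|=\theta$. So every substitution in (1) leaves degree at most $g-\theta$.

Let $F$ be the $Q^g\times Q^g$ matrix with entries $F_{x,x'}=f(\delta)$, and let $J$ be the $Q\times Q$ all-ones matrix. A monomial corresponds to a tensor product with factor $J-I$ at its variables and factor $J$ elsewhere. On $(\ker J)^{\otimes g}$, only the monomial of $S=\emptyset$ acts nontrivially, and it acts as $\pm I$. Thus $\operatorname{rank}F\ge(Q-1)^g$. On the other hand, a multilinear polynomial of degree at most $g-\theta$ gives a matrix of rank at most $2^gQ^{g-\theta}$.

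Multiply (2) entrywise by $F$. In the term for $r$, we may replace $f$ by its substitution (1). That term is then such a low-rank matrix with rescaled rows and columns. Therefore

$$\kappa\ \ge\ \frac{(Q-1)^g}{2^gQ^{g-\theta}}\ =\ \Omega\big(Q^{(1-2\eta)g}\big).$$

Both graphs have $O(dQ^{\eta g})\le O(d\,2^{\eta d})$ nodes. The theorem follows from the estimates for $Q^g$ in Step 2 by choosing $\eta$ small enough. □

For $(\alpha,\beta)=(1/2,0)$, Theorem 3 shows that the base $2$ of Briefs and Bläser is optimal among static rank criteria. For the unrestricted criterion, it places the optimal base between $\sqrt2$ and $2$. Algorithm 1 avoids this bound because the input of each level depends on the output of the previous one.

### 5.4 General algorithms

**Theorem 4.** *Consider the problem of deciding whether a given edge of an acyclic mixed graph lies in $K_{a,b}$.*

1. *For the $(\alpha,\beta)$-criterion, the problem is NP-complete.*
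2. *For $a=b=\ell$, it is W[1]-hard with parameter $\ell$.*
3. *Let $0<\varepsilon,\eta<1$, and suppose that the $(\alpha,\beta)$-criterion can be decided in time $\gamma^{(1-\varepsilon)d}n^{O(1)}$. Then satisfiability of formulas with $N$ variables, at most $N^{2-\eta}$ leaves and arbitrary binary gates can be decided in time $2^{(1-\varepsilon)N+o(N)}$.*

The proof is in Appendix B. Part 3 is a reduction, and we do not claim an unconditional bound for general algorithms. We know of no algorithm as in its conclusion. The recent slightly subexponential algorithms for $k$-SAT do not give one through the standard translation, which introduces one variable per gate.

## A Proof of Lemma 7

We argue with nested time intervals, in the style of Paul et al. [1977].

*The graph.* Choose a large integer $k$ and then a much larger integer $u$. Take $h=k^2$ layers of $w=k(h+2)u$ nodes each. Add a last node $g=hw+1$ whose predecessors are the nodes of layer $h$.

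A node of layer $i$ has as predecessors all nodes of the layers $j$ with $i-k\le j<i$. In each layer $j<i-k$, it also draws $w/k$ predecessors independently and uniformly. All indegrees are at most $2kw\le2g/k$.

Two given $u$-sets in different layers have no edge between them with probability at most $(1-u/w)^{uw/k}\le e^{-u^2/k}$. There are at most $h^24^w$ such pairs. For large $u$, we can therefore fix the edges so that any $u$ nodes of a layer have all but fewer than $u$ nodes of each lower layer among their predecessors.

*The game.* A layer is *light* at a given moment if more than $(h+2)u=w/k$ of its nodes have no pebble. A time interval is *busy* for a layer if at least $(h+1)u$ distinct nodes of that layer receive a pebble during it.

We claim that an interval that is busy for layer $i$ contains a moment at which at most $i/k$ layers below $i$ are light. We use induction on $i$.

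Split the interval into $h+1$ consecutive stages, each of which pebbles at least $u$ distinct nodes of layer $i$. Let $j_q$ be the highest layer below $i$ that is light at some moment of the first $q$ stages, or $0$ if there is none. This sequence is nondecreasing and takes at most $h$ values. So $j_q=j_{q+1}=j$ for some $q$. If $j=0$, we are done, and this covers $i=1$.

Otherwise, layer $j$ is light at some moment of the first $q$ stages. The layers strictly between $j$ and $i$ are never light during the first $q+1$ stages. There are two cases.

- **Case $j\ge i-k$.** Layer $j$ is completely pebbled at some moment of stage $q+1$. Consider the interval that ends at this moment and starts just after layer $j$ was last light. It is busy for layer $j$, and that layer is never light in it. By induction, it contains a moment with at most $j/k$ light layers below $i$.
- **Case $j<i-k$.** At the light moment, layer $j$ has more than $(h+2)u$ empty nodes. All but fewer than $u$ of them are predecessors of nodes pebbled in stage $q+1$. So the interval from that moment to the end of stage $q+1$ is busy for layer $j$. By induction, it contains a moment with at most $j/k+1\le i/k$ light layers below $i$.

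This proves the claim. A play that pebbles node $g$ is busy for layer $h$. At some moment, it therefore has at least

$$(k^2-k-1)(1-1/k)\,w=(1-O(1/k))\,g$$

pebbles. Taking $k$ large proves the lemma. □

## B Proof of Theorem 4

*Part 1.* A certificate lists at most $|D|$ identification steps, each with its half-trek system. Eligibility can be checked as in Theorem 1, so the problem is in NP.

For hardness, view a 3-CNF formula as a constraint system with two values. Apply Lemma 6 with $d=d_0$ and a constant $L$ for which $Q\ge2$.

*Part 2.* We reduce from finding a clique of size $k\ge2$ in a graph $(V',E')$. Let $\Xi=[k]\times V'$. For each $i<j$, take the family of all sets $\{(i,x),(j,x')\}$ with $\{x,x'\}\in E'$. A set of size at most $k$ satisfies all families exactly if it describes a $k$-clique. Apply Lemma 5 with $\ell=k+\binom k2+1$ and $p=\ell+1$.

*Part 3.* Let $\Delta=\lceil N^{1-\eta/2}\rceil$. Repeatedly take a lowest subformula with at least $\Delta$ nodes, and replace it by a new variable. Such a subformula has fewer than $2\Delta$ nodes.

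Add one constraint for each replacement, stating that the new variable equals the subformula. Add one more stating that the remaining formula is true. This gives an equisatisfiable system with $N+o(N)$ Boolean variables and $O(\Delta)$ constraints, each on $O(\Delta)$ variables.

Let $L=\lceil\log_2N\rceil$. Pack the Boolean variables into $g=O(N/\log N)$ groups of at most $\lfloor\log_2Q\rfloor$ bits, all but the last of them full. Add a trivial unary constraint for each group. Then $Q^g\le2^{N+o(N)}$, and both $g\log L$ and the number $r_0$ of constraints are $o(N)$.

Each constraint involves $O(\Delta)$ groups. Its allowed tuples can therefore be listed in time $2^{O(\Delta\log N)}=2^{o(N)}$.

Lemma 6 with $d=d_0$ now produces, in time $2^{o(N)}$, an equivalent graph with $n=2^{o(N)}$ and $\gamma^d\le2^{N+o(N)}$. The assumed algorithm decides it in time $2^{(1-\varepsilon)N+o(N)}$. □
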